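\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A short proof of the approximation bound for discrete optimization problems with the WOWA criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper discrete optimization problems with $K$ cost scenarios and the weighted OWA criterion (WOWA) are considered. Kasperski and Zieli{\'n}ski proved that, for weights $v_1\geq\dots\geq v_K$, aggregating the costs of each element by WOWA and solving one deterministic problem gives a solution within a factor of $Kv_1$ of the optimum. A simpler proof of this theorem is presented. All the required properties of WOWA are obtained from a single induction, in which the smallest cost is lowered to zero and its scenario is deleted. The same induction yields the exact worst case ratio of the algorithm for every vector of scenario probabilities.
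\end{abstract}

\noindent{\bf Keywords:} robust optimization, weighted OWA, approximation algorithms

\section{Introduction}

When the costs in an optimization problem are given by a list of scenarios, each solution has several possible costs, and they must be merged into one number before solutions can be compared. The robust approach takes the largest of them~\cite{KY97}. The OWA operator of Yager~\cite{YA88} averages them with weights attached to their ranks, and the WOWA operator of Torra~\cite{TO97} lets the weights depend on the scenario probabilities as well. Already for the maximum and two scenarios, problems such as the shortest path or the minimum spanning tree are NP-hard~\cite{KY97}, so approximate solutions are of interest.

A natural algorithm aggregates the costs of each element separately and then solves the deterministic problem. Kasperski and Zieli{\'n}ski showed that, for $K$ scenarios and weights $v_1\geq\dots\geq v_K$, its ratio is at most $Kv_1$. They did so first for OWA~\cite{KZ15} and then for WOWA~\cite[Theorem~3]{KZ16}. The latter result is the subject of this paper. Its proof is a chain of inequalities, and the work lies in three estimates: WOWA does not increase when its formula is applied to the scenarios in a wrong order, it is at most $Kv_1$ times the expected value, and it is at least the expected value.

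In the existing proofs these estimates have separate justifications. For OWA the first and the third are the rearrangement and Chebyshev inequalities. For WOWA the weights themselves change with the order. In~\cite{KZ16} the first estimate is proved by following four weights through an interchange of adjacent scenarios, the second is another lemma, and the third is stated without proof. Baak et al.~\cite[Lemma~1]{BGKZ24} use the same chain for distortion risk measures with continuous distributions. They replace the first estimate with the subadditivity theorem for such measures, which they quote, and derive the other two in an appendix. Proofs of subadditivity for the Choquet integral and for expected shortfall can be found in~\cite{AL15,EW15}. The first estimate is not needed if one minimizes the expected cost instead~\cite{CGKZ18,BGKZ24}, but that is a different algorithm.

We keep the final chain of~\cite{KZ15,KZ16} and prove the three estimates together, directly from the definition. The point is to let the probabilities sum to less than one. A scenario can then be deleted, and an induction reduces everything to the vector of all ones, for which the estimates are evident. No interchange argument, integral representation or subadditivity theorem is used. The idea of stripping constant layers from a vector is classical. It underlies the results of Edmonds~\cite{ED70}, Shapley~\cite{SH71} and Lov\'asz~\cite{LO83} on submodular and supermodular set functions, and our induction may be viewed as a shortcut through their argument in the case of WOWA.

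Section~\ref{secForm} fixes the notation. Section~\ref{secAppr} contains the whole proof, including the case in which the deterministic problem is solved only approximately. In Section~\ref{secTight}, which is a supplement, we determine the exact worst case ratio.

\section{Problem formulation}
\label{secForm}

We use the notation of~\cite{KZ16} and write $[K]=\{1,\dots,K\}$. In a deterministic problem $\mathcal{P}$ we are given elements $E=\{e_1,\dots,e_n\}$ with nonnegative costs and a family $\Phi\subseteq 2^E$, and we look for a member of $\Phi$ of the least total cost. In the uncertain version there are $K$ nonnegative cost scenarios $\pmb{c}_j=(c_{j1},\dots,c_{jn})$, $j\in[K]$, with probabilities $p_j\geq 0$ summing to~1. We collect the costs of an element $e_i$ and of a solution $X$ in the vectors
$$\pmb{a}^i=(c_{1i},\dots,c_{Ki}),\qquad \pmb{a}^X=\sum_{e_i\in X}\pmb{a}^i.$$

Fix weights $v_1\geq\dots\geq v_K\geq 0$ summing to~1. Let $w^*$ be the continuous function on $[0,1]$ which has $w^*(0)=0$ and slope $Kv_j$ on $[\frac{j-1}{K},\frac{j}{K}]$, $j\in[K]$. It is concave, its largest slope is $Kv_1$, and $w^*(1)=1$. Hence
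\begin{equation}
\label{eqw}
t\leq w^*(t)\leq Kv_1t,\qquad t\in[0,1].
\end{equation}
Because the slopes are nonincreasing, the increment of $w^*$ over an interval does not decrease when the interval is moved to the left.

Let $J\subseteq[K]$, let $\pmb{a}=(a_j)_{j\in J}$, and let $\pi$ be an ordering of $J$. Starting from~0, place intervals of lengths $p_{\pi(1)},p_{\pi(2)},\dots$ end to end, and give each scenario a weight equal to the increment of $w^*$ over its interval. We denote the resulting weighted sum by
$$f_\pi(\pmb{a})=\sum_{j=1}^{|J|}\Big(w^*\big(\sum_{i\leq j}p_{\pi(i)}\big)-w^*\big(\sum_{i<j}p_{\pi(i)}\big)\Big)\,a_{\pi(j)}.$$
We also put $\mathbf{E}(\pmb{a})=\sum_{j\in J}p_ja_j$ and $p(J)=\sum_{j\in J}p_j$. Both $f_\pi$ and $\mathbf{E}$ are linear in $\pmb{a}$. Neither the probabilities nor $w^*$ are rescaled when $J\neq[K]$.

An ordering $\sigma$ \emph{sorts} $\pmb{a}$ if $a_{\sigma(1)}\geq a_{\sigma(2)}\geq\cdots$. For $J=[K]$, the WOWA operator is ${\rm wowa}(\pmb{a})=f_\sigma(\pmb{a})$, where $\sigma$ sorts $\pmb{a}$. (Lemma~\ref{lem1} will confirm that ties may be broken arbitrarily.) The problem \textsc{Min-Wowa}~$\mathcal{P}$ asks for a solution $X\in\Phi$ minimizing
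$${\rm WOWA}(X)={\rm wowa}(\pmb{a}^X).$$

\section{Approximation algorithm}
\label{secAppr}

The following lemma contains all three estimates.

\begin{lem}
\label{lem1}
Let $J\subseteq[K]$, let $\pmb{a}=(a_j)_{j\in J}$ be nonnegative, and let $\sigma$ sort $\pmb{a}$. Then for every ordering $\pi$ of~$J$,
\begin{equation}
\label{eqmain}
f_\pi(\pmb{a})\;\leq\; f_\sigma(\pmb{a})\;\leq\; Kv_1\mathbf{E}(\pmb{a})\;\leq\; Kv_1f_\sigma(\pmb{a}).
\end{equation}
\end{lem}
\begin{proof}
For the vector $\pmb{1}$ of all ones the sums telescope, so $f_\pi(\pmb{1})=f_\sigma(\pmb{1})=w^*(p(J))$, while $\mathbf{E}(\pmb{1})=p(J)$. Thus (\ref{eqmain}) holds for $\pmb{1}$ by~(\ref{eqw}).

We now use induction on $|J|$, the case $J=\emptyset$ being trivial. Let $k$ be the last scenario in~$\sigma$. By linearity, it is enough to prove~(\ref{eqmain}) for $\pmb{a}-a_k\pmb{1}$, which is nonnegative and still sorted by~$\sigma$. So we may assume that $a_k=0$. Delete $k$ from $J$, $\pi$ and $\sigma$. This does not change $\mathbf{E}$, and it does not change $f_\sigma$, as $k$ is last in $\sigma$. It cannot decrease $f_\pi$, because the intervals preceding $k$ in $\pi$ stay in place and those following it move to the left. Hence (\ref{eqmain}) for $J\setminus\{k\}$ implies (\ref{eqmain}) for~$J$.
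\end{proof}

The algorithm of~\cite{KZ16} sets $\hat{c}_i={\rm wowa}(\pmb{a}^i)$ for $i\in[n]$ and returns any $\hat{X}\in\Phi$ which is optimal for these costs.

\begin{thm}[{\cite[Theorem~3]{KZ16}}]
\label{thm1}
Every $X\in\Phi$ satisfies ${\rm WOWA}(\hat{X})\leq Kv_1\cdot{\rm WOWA}(X)$.
\end{thm}
\begin{proof}
Let $\pi$ sort $\pmb{a}^{\hat{X}}$. Then
\begin{equation}
\label{eqchain}
{\rm WOWA}(\hat{X})=\sum_{e_i\in\hat{X}}f_\pi(\pmb{a}^i)
\leq\sum_{e_i\in\hat{X}}\hat{c}_i
\leq\sum_{e_i\in X}\hat{c}_i
\leq Kv_1\mathbf{E}(\pmb{a}^X)
\leq Kv_1{\rm WOWA}(X).
\end{equation}
The second inequality is the optimality of $\hat{X}$. The others are, in turn, the three inequalities of~(\ref{eqmain}), the first two applied to each $\pmb{a}^i$ and summed, and the last applied to $\pmb{a}^X$.
\end{proof}

\begin{cor}[{\cite[Corollary~1 and Theorem~4]{KZ16}}]
\label{cor1}
A polynomial time $\gamma$-approximation algorithm for $\mathcal{P}$ gives a polynomial time $\gamma Kv_1$-approximation algorithm for \textsc{Min-Wowa}~$\mathcal{P}$ with nonincreasing weights. In particular, an exact algorithm gives the ratio $Kv_1$.
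\end{cor}
\begin{proof}
Each $\hat{c}_i$ is computed in polynomial time after sorting $K$ numbers. If $\hat{X}$ is $\gamma$-approximate for these costs, then the second inequality in~(\ref{eqchain}) gains the factor~$\gamma$.
\end{proof}

Let us illustrate the induction step on the sample problem from~\cite{KZ16}, where $\pmb{p}=(0.5,0.2,0.2,0.1)$ and $\pmb{v}=(0.5,0.3,0.2,0)$. For $\pmb{a}=(5,5,7,8)$, $\pi=(1,2,3,4)$ and $\sigma=(4,3,1,2)$, the four terms of~(\ref{eqmain}) are $(5.08,\,6.32,\,11.4,\,12.64)$. Lowering all costs by~5 subtracts $(5,5,10,10)$ and leaves $(0.08,\,1.32,\,1.4,\,2.64)$. Deleting scenario~2 then raises the first term to $0.44$ and keeps the other three.

\section{Worst case ratio}
\label{secTight}

The factor $Kv_1$ is attained for uniform probabilities~\cite{KZ15,KZ16}. The proof above also gives the best factor for arbitrary fixed $\pmb{v}$ and $\pmb{p}$. Define
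$$\rho=\max_{J\subseteq[K]:\;p(J)>0}\;\frac{\sum_{j\in J}w^*(p_j)}{w^*(p(J))}.$$
By~(\ref{eqw}) we have $\rho\leq Kv_1$. For uniform $\pmb{p}$ the choice $J=[K]$ shows that $\rho=Kv_1$.

\begin{thm}
\label{thm2}
Every $X\in\Phi$ satisfies ${\rm WOWA}(\hat{X})\leq\rho\cdot{\rm WOWA}(X)$. For all nonincreasing $\pmb{v}$ and all $\pmb{p}$, the algorithm can attain the ratio $\rho$ on an instance of \textsc{Shortest Path}.
\end{thm}
\begin{proof}
Put $g(\pmb{a})=\sum_{j\in J}w^*(p_j)a_j$. We claim that, under the assumptions of Lemma~\ref{lem1},
\begin{equation}
\label{eqsharp}
f_\pi(\pmb{a})\leq f_\sigma(\pmb{a})\leq g(\pmb{a})\leq\rho f_\sigma(\pmb{a}).
\end{equation}
For $\pmb{a}=\pmb{1}$ the first two terms are equal. The second inequality follows by moving the interval of each scenario $j$ to $[0,p_j]$, and the third from the definition of $\rho$ (both sides vanish if $p(J)=0$). The induction step of Lemma~\ref{lem1} applies unchanged, since $g$ is linear and is not affected by deleting a zero component. This proves~(\ref{eqsharp}). The chain~(\ref{eqchain}) can therefore be ended with $\sum_{e_i\in X}\hat{c}_i\leq g(\pmb{a}^X)\leq\rho\,{\rm WOWA}(X)$.

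Now let $J$ attain the maximum defining $\rho$, and let $r=\sum_{j\in J}w^*(p_j)$. Take a network formed by two internally disjoint paths from $s$ to $t$. Path $X$ has one arc for each $j\in J$, of cost~1 under $\pmb{c}_j$ and~0 under the other scenarios. Path $Y$ is a single arc of cost $r$ under all scenarios. The WOWA value of the characteristic vector of a set $S\subseteq[K]$ is $w^*(p(S))$. Hence both paths have the total aggregated cost $r$, and the algorithm may return $Y$. Finally, ${\rm WOWA}(Y)=r$ and ${\rm WOWA}(X)=w^*(p(J))=r/\rho$.
\end{proof}

\section{Conclusions}

We have proved the $Kv_1$ bound of Kasperski and Zieli{\'n}ski, under its original assumptions, from one lemma. The lemma is checked directly for the vector of all ones and is extended to all nonnegative vectors by deleting one scenario at a time. Ties and zero probabilities require no special treatment. Replacing the coefficients $Kv_1p_j$ with $w^*(p_j)$ in the same argument gives the exact worst case ratio of the algorithm.

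\end{document}
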